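# Can a Few Audited Labels Show Where a Model Fails? Dimension-Free Minimax Rates under Selective Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluator who receives selectively disclosed outcomes wants to know which cases a model gets wrong. That question has many parameters. Must the follow-up audit grow with their number? We consider $n$ cases with Gaussian features, whose error log-odds is an unknown polynomial of degree $q$ with $D$ coefficients. An outcome-aware mechanism withholds a fraction $\beta$ of the records, and an auditor recovers $k$ of them. Over all adaptive audits, the finite-sample minimax error has order

$$\sqrt{D/n}+\beta\min\Big\{\sqrt{D/k},\ k^{-1/(2q+2)}+\big[\log(e+n\beta^2/D)\big]^{-1/2}\Big\}.$$

The budget for accuracy $\varepsilon$ therefore falls from $D(\beta/\varepsilon)^2$ to the dimension-free value $(\beta/\varepsilon)^{2q+2}$ once the cohort passes a threshold linear in $D$. At a fixed withheld fraction, consistency holds exactly when $n/D\to\infty$ and $k\to\infty$, however slowly. For high-dimensional logistic regression, seeing the pending features and targeting queries does not improve the rate once $k\ge(\log\log n)^2$. The main tool is a Sudakov minoration for Gaussian polynomials of every degree. It has the optimal exponent and requires control of small subfamilies only.

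## 1 Introduction

Suppose that the party disclosing a model's outcomes can inspect them first and hold some back. Anonymous (2026) formalizes this situation as a committed mask followed by a private audit. That paper finds the exact limiting power of a fixed number of queries for testing the overall error rate. It excludes covariates and leaves growing budgets open.

An overall rate does not say where the model is unsafe. For that, the evaluator needs the probability of error as a function of the features. The usual analysis is discouraging. Withholding a fraction $\beta$ can bias the fitted function by order $\beta$. Reweighting $k$ recovered records replaces this bias by noise of order $\beta\sqrt{D/k}$, where $D$ counts parameters. On this account, fewer than $D$ queries achieve nothing.

That account overlooks a constraint on the mask. The withheld records can conceal a displacement in any one direction, but a committed mask must conceal all competing explanations with the same records. We prove that only a dimension-free number of distinct explanations can be concealed together. A sufficiently large disclosed cohort identifies them, and the audit only has to choose among them.

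**Contributions.** (i) Matching finite-sample bounds in the cohort size, withheld fraction, budget and dimension, with their budget and consistency consequences (Section 3). (ii) An entropy inequality for Gaussian polynomials of arbitrary degree, which explains the dimension-free budget (Section 4). (iii) Lower bounds against audits that target visible features, and an extension of the linear upper bound to unknown non-Gaussian feature laws (Sections 5–6).

## 2 Experiment and loss

Write $\sigma(t)=1/(1+e^{-t})$. Let $\mathcal P_q$ be the polynomials of degree at most $q$ on $\mathbb R^d$, a space of dimension $D=\binom{d+q}{q}$. Let $\|\cdot\|$ be the $L^2$ norm under $N(0,I_d)$, and put $\mathcal F=\{f\in\mathcal P_q:\|f\|\le R\}$.

The cohort consists of $n$ independent records $(X_i,V_i)$ with law $P_f$:

$$X_i\sim N(0,I_d),\qquad \mathbb P(V_i=1\mid X_i)=\sigma(f(X_i)),\qquad f\in\mathcal F. \tag{1}$$

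Here $V_i$ may be the error indicator of a frozen predictor, or any other binary outcome. For $q=1$, this is logistic regression and $\|\cdot\|$ is the Euclidean norm of the coefficients. Larger $q$ allows interactions.

A randomized mask sees $f$ and every record, then marks at most $b$ records as pending. The *ledger* shows the pending positions and all other records. The auditor next recovers at most $k$ pending records, adaptively and with private randomness. All disclosed and recovered values are truthful. Requiring exactly $b$ pending records would give the same problem, since an auditor can hide known records from itself (Anonymous, 2026, Proposition 4).

In the *sealed* experiment, the features of a pending record stay hidden until it is queried. In the *open* experiment, the ledger also shows all pending features.

Let $\mathcal E^{\rm sealed}$ and $\mathcal E^{\rm open}$ be the infima of those $\varepsilon$ for which some policy and estimator satisfy

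$$\mathbb P(\|\hat f-f\|>\varepsilon)\le\delta\quad\text{for every }f\in\mathcal F\text{ and every mask}.$$

Clearly $\mathcal E^{\rm open}\le\mathcal E^{\rm sealed}$.

Throughout, fix $q\ge1$, $R>0$, $\delta\in(0,1/4]$ and $\beta_0$, where

$$\beta_0<1\ \text{ if }q=1,\qquad \beta_0<\sigma(-R)\ \text{ if }q\ge2. \tag{2}$$

Constants $c,C$, and those implicit in $\asymp$, depend only on these four quantities. Assume $d\ge q$, $n\ge D$, $k\ge1$ and $0<\beta=b/n\le\beta_0$. Set

$$L=\log(e+n\beta^2/D).$$

## 3 The finite-sample audit frontier

**Theorem 1 (Minimax error).** *For all $n,d,b,k$ as above,*

$$\mathcal E^{\rm sealed}\asymp\Psi:=\sqrt{D/n}+\beta\min\Big\{\sqrt{D/k},\ k^{-1/(2q+2)}+L^{-1/2}\Big\}. \tag{3}$$

*The lower bound covers every adaptive policy that uses the full ledger. Uniform nonadaptive queries attain the upper bound.*

**What determines each term?** The first term is the error with complete data. The term $\beta\sqrt{D/k}$ comes from ordinary reweighting. The second branch of the minimum comes from screening. The ledger can narrow the explanations to a short list at any resolution down to $\beta/\sqrt L$. The audit can search the list that corresponds to resolution $\beta k^{-1/(2q+2)}$.

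**Attaining procedure.** A mask can only remove records. A candidate $g$ is therefore refuted if some region contains noticeably more disclosed records than $P_g$ could have produced. Discard such candidates, using regions cut out by a limited number of polynomial inequalities. Take a smallest net of the survivors. Then sample pending records uniformly, and choose the net point that best fits the reweighted data. Appendix B gives the details, and Appendix C proves the lower bound.

### 3.1 Consequences for the query budget

**Corollary 1 (Cohort size replaces queries).** *Put $m=(\beta/\varepsilon)^2$. Suppose $1\le m\le d$ and $\varepsilon\ge C\sqrt{D/n}$. The smallest budget giving $\mathcal E^{\rm sealed}\le\varepsilon$ has the following order.*

| Cohort | Necessary and sufficient budget |
|---|---|
| $L\le cm$ | $Dm$ |
| $L\ge Cm$ | $m^{q+1}$ |

This follows by inverting (3) and using $D\asymp d^q\ge m^q$. For example, take logistic regression with half of the records withheld. A cohort of size $d\,e^{C/\varepsilon^2}$ reduces the budget from order $d/\varepsilon^2$ to order $1/\varepsilon^4$. Both the exponent four and the exponential cohort factor are necessary.

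Formula (3) also has a long plateau. Its second summand has order $\beta/\sqrt L$ throughout $L^{q+1}\le k\le DL$. Up to constants, a polylogarithmic audit is thus as good as an audit of $DL$ records.

**Corollary 2 (Consistency).** *Along any sequence with $\beta$ bounded away from zero, $\mathcal E^{\rm sealed}\to0$ if and only if $n/D\to\infty$ and $k\to\infty$.*

No relation between $k$ and $D$ is required. Without queries, the lower bound at $k=1$ shows that the error stays above $c\beta$ at every cohort size.

## 4 Why the dimension disappears

Suppose that $g_0,\dots,g_M$ all explain the same disclosed population. At a feature value $x$, the disclosed probability of outcome one is at most $\min_j\sigma(g_j(x))$. That of outcome zero is at most $1-\max_j\sigma(g_j(x))$. The remainder must be pending, so

$$\mathbb E\big[\max_j\sigma(g_j(X))-\min_j\sigma(g_j(X))\big]\le\beta. \tag{4}$$

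This bounds the expected supremum of a polynomial process. A finite cohort verifies (4) only for $M\le e^{cL}$. We therefore need an entropy bound whose hypothesis concerns small subfamilies alone.

**Theorem 2 (Minoration from small subfamilies).** *Let $r\ge1$ be an integer and $K\subset\mathcal P_q$. Suppose that*

$$\Big\|\max_{i\le2^r}|p_i|\Big\|\le S\qquad\text{for all }p_1,\dots,p_{2^r}\in K.$$

*Then $K$ can be covered by $\exp(C_qr^q)$ balls of radius $C_qS/\sqrt r$, where $C_q$ depends only on $q$.*

The hypothesis involves $2^r$ polynomials at a time, although the cover may need $\exp(r^q)$ of them. This is why the cohort threshold in Corollary 1 is $L\asymp m$ for every degree.

In particular, if $\|\sup_{p\in K}|p|\|\le S$, the covering numbers of $K$ satisfy

$$\log N(K,\varepsilon)\le C_q(S/\varepsilon)^{2q}. \tag{5}$$

The exponent $2q$ is optimal (Appendix C.3).

The audit exponent now has a simple explanation. At resolution $\varepsilon$, the survivors have entropy of order at most $m^q$. Uniform sampling pays order $m$ queries for each unit of entropy.

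## 5 What changes when pending features are visible?

An open audit can search the cohort for informative features and concentrate on promising directions. The exchangeability argument that makes adaptivity useless for sealed records no longer applies. Nevertheless, most of the frontier is unchanged.

**Theorem 3 (Targeted audits).** *Suppose $d\ge(\log n)^3$.*

*(a) If $q=1$ and $k\ge(\log\log n)^2$, then $\mathcal E^{\rm open}\asymp\Psi$.*

*(b) For every $q$, if $k\ge L^{q+1}$, then $\mathcal E^{\rm open}\asymp\Psi$.*

*(c) For every $q$ and $k$, $c\Psi'\le\mathcal E^{\rm open}\le C\Psi$. Here $\Psi'$ is (3) with $k^{-1/(2q)}$ in place of $k^{-1/(2q+2)}$.*

By (c), the consistency criterion and the first row of Corollary 1 also hold for open audits in this range of dimensions. Targeting cannot compensate for a cohort below the threshold.

## 6 Which feature assumptions matter?

Some condition on the features is unavoidable. With $D$ equally likely strata and unrestricted log-odds, one ledger law can conceal every sign pattern of amplitude $c\beta$. The argument of Appendix C.2, applied to normalized stratum indicators, then gives error at least $c\beta\min\{1,\sqrt{D/k}\}$ at every cohort size.

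For logistic regression, an additive Gaussian component is enough.

**Proposition 1 (Unknown feature law).** *Let $q=1$. Replace the features in (1) by $X=Z+G$, where $G\sim N(0,I_d)$ is independent of $Z$. The law of $Z$ is unknown and arbitrary, subject to $\mathbb E\langle Z,y\rangle^2\le B^2$ for unit vectors $y$. If $\beta_0<\sigma(-R(1+B))$, then an open audit with uniform queries has Euclidean coefficient error at most $C\Psi$ with probability $1-\delta$. Here $C$ also depends on $B$.*

## 7 Lineage and scope of the contribution

**Selective labels and follow-up sampling.** Lakkaraju et al. (2017) describe the selective-label problem. Subsampling nonrespondents and reweighting them is classical (Hansen and Hurwitz, 1946; Horvitz and Thompson, 1952). Our protocol comes from Anonymous (2026), who obtains exact constants for a scalar risk and also treats noisy audits. We obtain rates for the whole conditional risk, where reweighting alone is no longer optimal.

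**Semi-verified learning.** Forming a list from untrusted data and selecting from it with trusted data is due to Charikar et al. (2017). The closest precedent is Chen et al. (2025). For a Gaussian mean with a constant inlier fraction, they prove the optimal list size $\exp(\Theta(\varepsilon^{-2}))$ and deduce that $O(\varepsilon^{-4})$ trusted samples suffice. Their finite-sample guarantee, which is also algorithmic, uses $d^{O(1/\varepsilon^2)}$ untrusted samples.

We borrow their plan of summing mass over the cells where each candidate is extremal and then applying Sudakov's inequality. Our results concern deletion by a sample-aware mask and polynomial models of every degree. They use a cohort linear in the number of parameters, and include matching lower bounds for both resources.

**Structured contamination.** Ma et al. (2024) and Verchand et al. (2026) study realizable missingness. For regression with contaminated responses, Diakonikolas et al. (2026) obtain a rate of the form $\sqrt{d/n}+\beta/\sqrt L$. Our $L^{-1/2}$ lower bound resembles theirs in matching many laws outside a tail region. Those models cap the probability of interference at every point, which permits consistency without an audit. Our mask may erase a region completely.

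**Gaussian chaos.** Inequality (5) is Sudakov's for linear forms and Talagrand's (1992) for quadratic forms. Bednorz et al. (2026) treat order two in the operator norm. We know of no earlier statement of (5) for $q\ge3$, or of the small-subfamily form for $q\ge2$. Recovering a tensor from a random grid, one mode at a time, is inspired by list decoding of tensor codes (Gopalan et al., 2011). We also use random projections (Johnson and Lindenstrauss, 1984), minimum-distance selection (Yatracos, 1985), and Assouad's method for adaptive measurements (Arias-Castro et al., 2013).

## 8 Conclusion and limitations

Commitment limits how many explanations a mask can protect. A large disclosed cohort exposes that limit, after which the necessary audit no longer depends on the dimension. Formula (3) gives the exchange between the two resources.

**Modelling scope.** We assume a correctly specified risk model and truthful recovery. For $q\ge2$, withheld fractions beyond (2) are not covered.

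**Sharpness and computation.** The constants are not optimized, and the estimator is not computationally efficient. For open audits with budgets below the thresholds in Theorem 3(a)–(b), we prove only the bracket in (c).

## A Proof of the entropy bound

Besides elementary concentration and information inequalities, the appendices use three published facts.

* **Sudakov** (Vershynin, 2018, Section 7.4). If $l$ vectors $v_i$ are pairwise at distance at least $\rho$ and $g$ is standard Gaussian, then $\mathbb E\max_i\langle v_i,g\rangle\ge c\rho\sqrt{\log l}$.
* **VC bound** (Vershynin, 2018, Section 8.3). For $n$ iid points and a class of sets of VC dimension $v\ge1$, the largest deviation of empirical from true probability has expectation at most $C\sqrt{v/n}$.
* **Carbery–Wright** (2001, Theorem 8). If $p$ is a polynomial map of degree at most $q$ into a finite-dimensional normed space and $X$ is Gaussian, then

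$$\mathbb P\big(|p(X)|<t\,(\mathbb E|p(X)|^2)^{1/2}\big)\le Cq\,t^{1/q}, \tag{6}$$

where $C$ is absolute.

In the rest of this appendix, constants depend only on $q$, and $|\cdot|$ is the Euclidean norm of a vector or tensor. We may assume $S>0$.

### A.1 Reduction to multilinear forms

Put $T_jp=\mathbb E\nabla^jp(X)$. The Hermite expansion gives

$$\|p\|^2=\sum_{j=0}^q|T_jp|^2/j!.$$

It therefore suffices to cover each set $T_jK$ and intersect the covers. Since $|T_0p|\le S$, the case $j=0$ needs only $O(\sqrt r)$ intervals.

Fix $j\ge1$, and let $y,z_1,\dots,z_j$ be independent standard Gaussian vectors. For $t$ in the open unit ball of $\mathbb R^j$, define

$$u_p(t)=\mathbb E_y\,p\Big(\sum_it_iz_i+\sqrt{1-|t|^2}\,y\Big).$$

Odd powers of the square root vanish, so $u_p$ is a polynomial in $t$ of degree at most $q$. It differs from $\mathbb E_yp(y+\sum_it_iz_i)$ by a polynomial multiple of $|t|^2$. Its coefficient of $t_1\cdots t_j$ is therefore $T_jp(z_1,\dots,z_j)$.

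By interpolation, this coefficient is a fixed linear combination of finitely many values $u_p(t)$, with points and weights depending only on $q$ and $j$. For each $t$, the argument of $p$ is standard Gaussian. Jensen's inequality now shows that, after multiplying $S$ by a constant,

$$\mathbb E\max_{i\le2^r}T^{(i)}(z_1,\dots,z_j)^2\le S^2\qquad\text{for all }T^{(1)},\dots,T^{(2^r)}\in T_jK. \tag{7}$$

In particular, $|T|\le S$ on $T_jK$.

### A.2 Nearest neighbours

**Lemma 1.** *Let $M\ge2$ and $v_1,\dots,v_M\in\mathbb R^d$. Put $W^2=\mathbb E\max_i\langle v_i,g\rangle^2$. Then*

$$\frac1M\sum_i\min_{i'\ne i}|v_i-v_{i'}|^2\le\frac{CW^2}{\log M}.$$

*Proof.* Arrange the nearest-neighbour distances as $\rho_1\ge\dots\ge\rho_M$. The first $l$ points are pairwise at distance at least $\rho_l$. Sudakov's inequality gives $\rho_l^2\le CW^2/\log(l+1)$ for $l\ge2$. The same bound holds for $l=1$, because $|v_i|\le W$. Finally, $\sum_{l\le M}1/\log(l+1)\le CM/\log M$. ∎

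### A.3 A local packing bound

**Lemma 2.** *There is a constant $a\ge1$ with the following property. Assume (7) and put $\varepsilon_r=aS/\sqrt r$. If $\mathcal T\subset T_jK$ is $\varepsilon_r$-separated and lies in a ball of radius $2\varepsilon_r$, then $\log|\mathcal T|\le Cr^j$.*

*Proof.* Put $M=2^r$ and $h=12r$. Let $G_1,\dots,G_j$ be independent $h\times d$ matrices with independent $N(0,1/h)$ entries. Write $g^l_i$ for $\sqrt h$ times row $i$ of $G_l$. Let $\Pi_l$ apply $G_1,\dots,G_l$ to the first $l$ modes of a tensor, with $\Pi_0$ the identity. Independently, draw reference tensors $T^{(1)},\dots,T^{(M-1)}$ uniformly from $\mathcal T$ with replacement.

*One mode.* Fix $l\le j$. For $I\in[h]^{l-1}$ and $z=(z_{l+1},\dots,z_j)$, define

$$v_T=T(g^1_{I_1},\dots,g^{l-1}_{I_{l-1}},\,\cdot\,,z_{l+1},\dots,z_j)\in\mathbb R^d.$$

Let $\operatorname{Av}$ denote averaging over uniform $I$ and standard Gaussian $z$. For every tensor $T$,

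$$|\Pi_{l-1}T|^2=\operatorname{Av}|v_T|^2,\qquad|\Pi_lT|^2=\operatorname{Av}|G_lv_T|^2.$$

For given $(I,z)$, let $\bar v_T$ be the point nearest to $v_T$ in the list $v_{T^{(1)}},\dots,v_{T^{(M-1)}}$. Let $J$ be the event that $|y-y'|\le2|G_l(y-y')|$ for all $y,y'$ in this list. The list does not depend on $G_l$, and $\mathbb P(\chi^2_h\le h/4)\le e^{-h/4}$. Conditionally on everything except $G_l$, we therefore have

$$\mathbb P(J^c)\le M^2e^{-3r}\le1/r.$$

Define

$$e_T=|v_T-\bar v_T|+2|G_l(v_T-\bar v_T)|+|v_T|\mathbf 1_{J^c}.$$

Both on $J$ and off it, the triangle inequality gives

$$|v_T-v_{T'}|\le2|G_l(v_T-v_{T'})|+e_T+e_{T'}.$$

Put $\Delta_l(T)=(\operatorname{Av}e_T^2)^{1/2}$. By Minkowski's inequality, simultaneously for all $T,T'\in\mathcal T$,

$$|\Pi_{l-1}(T-T')|\le2|\Pi_l(T-T')|+\Delta_l(T)+\Delta_l(T'). \tag{8}$$

*The errors are small on average.* Now draw $T$ uniformly from $\mathcal T$, independently of everything else. Given $I$, $z$ and $G_1,\dots,G_{l-1}$, the vectors $v_T,v_{T^{(1)}},\dots,v_{T^{(M-1)}}$ are exchangeable. Apply Lemma 1 to them. The $j-1$ vectors inserted into the tensors are independent standard Gaussians, so (7) bounds the mean of $W^2$ by $S^2$. Hence

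$$\mathbb E|v_T-\bar v_T|^2\le CS^2/r.$$

The matrix $G_l$ is independent of $v_T-\bar v_T$ and preserves its expected squared norm. Also, $\mathbb E|v_T|^2\mathbf 1_{J^c}\le S^2/r$. Thus $\mathbb E\Delta_l(T)^2\le CS^2/r$.

*All modes.* Put $\Delta=\sum_l2^{l-1}\Delta_l$. Iterating (8) gives

$$|T-T'|\le2^j|\Pi_j(T-T')|+\Delta(T)+\Delta(T'),\qquad\mathbb E\Delta(T)^2\le C_1S^2/r. \tag{9}$$

Take $a=\max\{1,8\sqrt{C_1}\}$, and let $T_*$ be the centre of the ball. We have $\mathbb E|\Pi_j(T-T_*)|^2\le4\varepsilon_r^2$. By Markov's inequality, each of the conditions

$$\Delta(T)\le\varepsilon_r/4,\qquad|\Pi_j(T-T_*)|\le4\varepsilon_r$$

fails with probability at most $1/4$. So for some realization of the matrices and references, at least half of $\mathcal T$ satisfies both.

By (9), the images of these tensors under $\Pi_j$ are $2^{-j-1}\varepsilon_r$-separated. They lie in a ball of radius $4\varepsilon_r$ in dimension $h^j$. Comparing volumes gives $|\mathcal T|\le2(1+2^{j+4})^{h^j}$. ∎

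### A.4 Completing the cover

Hypothesis (7) remains true when $r$ decreases. The set $T_jK$ lies in one ball of radius $\varepsilon_1=aS$. Suppose $i\ge1$ and $4^i\le r$. By Lemma 2, the part of $T_jK$ in any ball of radius $\varepsilon_{4^{i-1}}=2\varepsilon_{4^i}$ is covered by $\exp(C4^{ij})$ balls of radius $\varepsilon_{4^i}$.

Refine successively up to the largest such $i$. The final radius is at most $2aS/\sqrt r$. The logarithm of the number of balls is at most $C\sum_i4^{ij}\le C'r^j$. With A.1, this proves Theorem 2. ∎

## B Proof of the upper bound

### B.1 Two comparisons

For $f,g\in\mathcal F$,

$$c\|f-g\|\le\operatorname{TV}(P_f,P_g)=\mathbb E|\sigma(f)-\sigma(g)|\le\|f-g\|/4. \tag{10}$$

The right inequality follows from $\sigma'\le1/4$. For the left, (6) gives $|f-g|\ge c\|f-g\|$ with probability at least $3/4$. Chebyshev's inequality gives $|f|,|g|\le3R$ with probability at least $7/9$. On the intersection, use $\sigma'\ge\sigma'(3R)$.

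Fix $\eta>0$ so that $(1+\eta)\beta_0$ still satisfies (2).

**Lemma 3.** *Let $g_0,\dots,g_M\in\mathcal F$ and $\omega=\max_j\sigma(g_j)-\min_j\sigma(g_j)$. If $\mathbb E\omega\le\beta':=(1+\eta)\beta$, then $U=\max_j|g_j-g_0|$ satisfies $\|U\|\le C\beta$.*

*Proof.* The variable $U$ is the $\ell_\infty$ norm of a polynomial map. By (6), it suffices to show that $\mathbb P(U\le C\beta)\ge c$.

First suppose $\beta'\le\rho^2\sigma(-R)$ for a constant $\rho<1$. When $q\ge2$, (2) provides such a $\rho$. When $q=1$, take $\rho=1/2$.

Put $v=\sigma(-|g_0|)$. The function $t\mapsto\sigma(-t)$ is convex and decreasing on $[0,\infty)$, so $\mathbb Ev\ge\sigma(-R)$. Set

$$\theta=\frac{\beta'}{\rho\,\sigma(-R)}\le\rho,\qquad A=\{\omega\le\theta v\}.$$

Then $\mathbb E[v\mathbf 1_{A^c}]\le\mathbb E\omega/\theta\le\rho\sigma(-R)$. It follows that $\mathbb P(A)\ge\mathbb E[v\mathbf 1_A]\ge(1-\rho)\sigma(-R)$. On $A$, both $\sigma(g_j)/\sigma(g_0)$ and $\sigma(-g_j)/\sigma(-g_0)$ lie in $[1-\theta,1+\theta]$. Hence, on $A$,

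$$U\le\log\frac{1+\theta}{1-\theta}\le C\beta.$$

It remains to treat $q=1$ with $\beta'>\sigma(-R)/4$. Here

$$\mathbb E\sigma(\min_jg_j)+\mathbb E\sigma(-\max_jg_j)=1-\mathbb E\omega\ge1-(1+\eta)\beta_0>0.$$

After negating all the $g_j$ if necessary, we obtain $\mathbb P(\max_jg_j\le C)\ge c$. This maximum is $R$-Lipschitz in $x$, so Gaussian concentration gives $\mathbb E\max_jg_j\le C$. The intercepts are bounded by $R$ and $X$ is symmetric, so also $\mathbb E\min_jg_j\ge-C$. Thus $\mathbb EU\le C\le C'\beta$, and Markov's inequality finishes the proof. ∎

### B.2 Screening with the ledger

Let $\mathcal A_M$ consist of the sets $(A_1\times\{1\})\cup(A_0\times\{0\})$, where each $A_v$ is an intersection of at most $M$ sets $\{p>0\}$ or $\{p\ge0\}$ with $p\in\mathcal P_q$. Its VC dimension is $O(MD\log(2M))$, which is $O(M^2D)$.

Let $P_n$ be the empirical law of the complete cohort. For a suitable $C_0\ge1$ and each fixed $M$, with probability at least $1-\delta/4$,

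$$\sup_{A\in\mathcal A_M}|P_n(A)-P_f(A)|\le\tau_M:=C_0M\sqrt{D/n}. \tag{11}$$

Take an integer $r$ with $1\le r\le c_0L$, and set $M=2^r$. If $c_0$ is small enough, then $L\ge1/c_0$ is large, $n\beta^2/D\ge e^L/2$, and

$$2(M+1)\tau_M\le4C_0\,4^{c_0L}\sqrt{D/n}\le\eta\beta. \tag{12}$$

Work on the event that (11) holds for this $M$ and for $M=1$. This event does not involve the mask.

Fix a finite $1/n$-net $\mathcal F_0\subset\mathcal F$. Let $\nu$ put mass $1/n$ on each disclosed record. Then $\nu\le P_n$, and $\nu$ has total mass at least $1-\beta$. Define the survivors

$$K=\{g\in\mathcal F_0:\ \nu(A)\le P_g(A)+2\tau_M\text{ for all }A\in\mathcal A_M\}.$$

By (10) and (11), $K$ contains a point within $1/n$ of $f$. If $K$ is empty, the procedure outputs zero.

Take any $g_0,\dots,g_M\in K$. Let $A^j$ contain the records $(x,1)$ for which $j$ is the first minimizer of $g_j(x)$. Let it also contain the records $(x,0)$ for which $j$ is the first maximizer. These sets belong to $\mathcal A_M$ and partition the record space. Summing the survival inequalities gives

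$$1-\beta\le\sum_jP_{g_j}(A^j)+2(M+1)\tau_M\le1-\mathbb E\omega+\eta\beta.$$

Lemma 3 therefore applies. For fixed $g_0\in K$, the family $K-g_0$ satisfies Theorem 2 with $S=C\beta$. So $K$ has a net $K'\subset K$ of radius $C\beta/\sqrt r$ with $\log|K'|\le Cr^q$. This net is chosen from the ledger alone.

### B.3 Selecting with the audit

Suppose $b'\le b$ records are pending. Draw $k$ of them uniformly with replacement, which uses at most $k$ queries. Put

$$\hat P(A)=\nu(A)+\frac{b'}{nk}\,\#\{\text{draws in }A\},$$

with $\hat P=\nu$ if $b'=0$. Given the cohort and mask, $\hat P(A)$ is unbiased for $P_n(A)$.

For $g,g'\in K'$, the set

$$A_{g,g'}=(\{g>g'\}\times\{1\})\cup(\{g<g'\}\times\{0\})$$

lies in $\mathcal A_1$ and attains $\operatorname{TV}(P_g,P_{g'})$. Let $|\cdot|_*$ denote the largest absolute value of a signed measure on these sets. Condition on the cohort and mask. Hoeffding's inequality and a union bound give, with probability at least $1-\delta/2$,

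$$|\hat P-P_n|_*\le C\beta\sqrt{r^q/k}.$$

Choose $\hat f\in K'$ to minimize $|P_{\hat f}-\hat P|_*$. For every $g\in K'$,

$$\operatorname{TV}(P_{\hat f},P_g)\le2|P_g-\hat P|_*\le2\operatorname{TV}(P_g,P_f)+2\tau_1+2|\hat P-P_n|_*.$$

Take $g$ nearest to $f$ and use (10). With probability at least $1-\delta$,

$$\|\hat f-f\|\le C\Big(\sqrt{D/n}+\beta/\sqrt r+\beta\sqrt{r^q/k}\Big).$$

When $c_0L\ge1$, the choice $r=\lfloor\min\{c_0L,k^{1/(q+1)}\}\rfloor$ gives the second branch of (3).

Alternatively, skip screening and take $K'=\mathcal F_0$. The VC bound for the audit draws, together with the trivial bound $\beta$, gives $|\hat P-P_n|_*\le C\beta\min\{1,\sqrt{D/k}\}$ with probability at least $1-\delta/2$. This yields the first branch. It also yields the second when $c_0L<1$. The upper bounds in Theorems 1 and 3 follow. ∎

## C Proofs of the lower bounds

### C.1 A mask that removes small signals

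**Lemma 4.** *For $w\in(0,1]$, put $\mu_w(t)=\operatorname{sign}(t)(|t|-w/2)_+$. There is a $(4/w)$-Lipschitz function $\lambda_w$ such that*

$$\sigma(t)=w\,\sigma(\lambda_w(t))+(1-w)\,\sigma(\mu_w(t)).$$

*Proof.* For $t\ge0$, write $\mu=\mu_w(t)$ and

$$\pi=\frac{\sigma(t)-(1-w)\sigma(\mu)}{w}=\sigma(\mu)+\frac{\sigma(t)-\sigma(\mu)}w.$$

We have $0\le t-\mu\le w/2$, and $\sigma'\le\sigma(-\mu)$ on $[\mu,\infty)$. Hence $\pi\ge1/2$ and $1-\pi\ge\sigma(-\mu)/2$.

Almost everywhere, $w\pi'$ is a difference of two numbers in $[0,\sigma(-\mu)]$. Therefore $\lambda_w=\sigma^{-1}(\pi)$ satisfies

$$|\lambda_w'|=\frac{|\pi'|}{\pi(1-\pi)}\le\frac4w.$$

Since $\lambda_w(0)=0$, its odd extension proves the lemma. ∎

Put $\beta_1=\beta/200$. Given a function $w(x)\in[\beta_1,1]$ with $\mathbb Ew\le2\beta_1$, define the *flag experiment* as follows. Draw $X$, and flag it with probability $w(X)$. Draw $V$ with log-odds $\lambda_{w(X)}(f(X))$ if it is flagged, and $\mu_{w(X)}(f(X))$ otherwise. The flagged records are pending.

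By Lemma 4, $(X,V)$ has law $P_f$. A mask can draw the flags from their conditional law given the records, and withhold nothing if there are more than $b$ flags. By Markov's inequality, this legal mask differs from the flag experiment with probability at most $0.01$. Extend each policy arbitrarily to that event.

We repeatedly use

$$\operatorname{KL}\big(\operatorname{Bern}(\sigma(t))\,\|\,\operatorname{Bern}(\sigma(t'))\big)\le(t-t')^2/8. \tag{13}$$

In particular, changing $f(x)$ by $\Delta$ contributes at most $2\Delta^2/w(x)^2$ for a queried label.

### C.2 A family of sign tensors

Let $1\le s\le d/q$, and choose disjoint coordinate blocks $x^{(1)},\dots,x^{(q)}\in\mathbb R^s$. The $N=s^q$ monomials $\phi_I=\prod_jx^{(j)}_{I_j}$ are orthonormal. For uniform $\xi\in\{\pm1\}^N$ and $0<\varepsilon\le R$, put

$$f_\xi=\frac{\varepsilon}{\sqrt N}\sum_I\xi_I\phi_I,\qquad\Lambda=\frac1N\sum_I\phi_I^2=\prod_j\frac{|x^{(j)}|^2}s,\qquad w=\min\{1,\beta_1(1+\sqrt\Lambda)\}.$$

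Since $\mathbb E\Lambda=1$, this $w$ is admissible. Fix a policy and let $Q_\xi$ be the law of its full transcript, including its seed. Let $\xi^I$ denote $\xi$ with coordinate $I$ flipped, and define

$$\Gamma=\sum_I\mathbb E_\xi\operatorname{KL}(Q_\xi\|Q_{\xi^I}).$$

**Testing reduction.** If $\Gamma\le N/8$ for every policy, then $\mathcal E\ge\varepsilon/4$.

To see this, apply the two-point testing bound in each coordinate, followed by Pinsker's and Jensen's inequalities. Every sign estimator has an expected fraction of mistakes at least

$$\tfrac12\big(1-\sqrt{\Gamma/(2N)}\big)\ge3/8.$$

On the other hand, if $\|\hat f-f_\xi\|\le\varepsilon/4$, the signs of $\langle\hat f,\phi_I\rangle$ contain at most $N/16$ mistakes. A procedure with this accuracy would have an expected fraction at most $1/16+\delta+0.02<3/8$. The allowance $0.02$ covers flag overflow and one further event in C.3.

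**Information in the ledger.** The law of the features and flags does not depend on $\xi$. A disclosed label contributes only if $w<1$ and either $|f_\xi|$ or $|f_{\xi^I}|$ exceeds $w/2$. Where $w<1$, we have $w\ge\beta_1\sqrt\Lambda$. Hoeffding's inequality then gives

$$\mathbb P_\xi\big(|f_\xi(x)|>w(x)/2\big)\le2e^{-\beta_1^2/(8\varepsilon^2)}.$$

The function $\mu_w$ is 1-Lipschitz, and $|f_\xi-f_{\xi^I}|=2\varepsilon|\phi_I|/\sqrt N$. By (13), the ledger contributes at most $2n\varepsilon^2e^{-\beta_1^2/(8\varepsilon^2)}$ to $\Gamma$.

**Information in the queries.** Summed over $I$, a label queried at $x$ contributes at most $8\varepsilon^2\Lambda(x)/w(x)^2$.

In the sealed experiment, each newly recovered feature has density $w/\mathbb Ew$ relative to the Gaussian law, independently of the past. The mean of $\Lambda/w^2$ is then $\mathbb E[\Lambda/w]/\mathbb Ew\le\beta_1^{-2}$.

In the open experiment, bound $\Lambda/w^2$ by $\beta_1^{-2}\max_{i\le n}\Lambda(X_i)$. Chi-square tails give $\mathbb E\max_i\Lambda(X_i)\le C(1+(\log n)/s)^q$.

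The chain rule now gives

$$\Gamma\le2n\varepsilon^2e^{-\beta_1^2/(8\varepsilon^2)}+Ck\varepsilon^2/\beta^2. \tag{14}$$

This holds for all sealed audits, and for open audits whenever $s\ge c\log n$.

### C.3 The three terms

**Complete data.** Take $s=\lfloor d/q\rfloor$, so that $N\asymp D$. Even with every record visible, (13) gives $\Gamma\le n\varepsilon^2/2$. Thus

$$\mathcal E\ge c\sqrt{D/n}. \tag{15}$$

**Limited cohort.** With the same $s$, take $\varepsilon=c\beta\min\{\sqrt{D/k},L^{-1/2}\}$. For small $c$, the exponential in (14) is at most $e^{-L}\le D/(n\beta^2)$. Hence $\Gamma\le Cc^2D\le N/8$, and

$$\mathcal E\ge c'\beta\min\{\sqrt{D/k},L^{-1/2}\}. \tag{16}$$

**Arbitrarily large cohort.** For at least $99\%$ of the sign tensors $\xi$,

$$|f_\xi(x)|\le C\varepsilon\sqrt{s\Lambda(x)}\qquad\text{for all }x. \tag{17}$$

To prove this, take a $1/(2q)$-net of each block's unit sphere, with at most $(1+4q)^s$ points. The supremum of $|\sum_I\xi_I\phi_I|$ over unit blocks is at most twice its maximum over the product net. Each value on the net is a Rademacher sum of variance one. Hoeffding's inequality and a union bound give the bound $C\sqrt s$, and homogeneity gives (17).

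Suppose $\varepsilon\le c\beta/\sqrt s$. Then (17) implies $|f_\xi|\le w/2$ wherever $w<1$, so all disclosed labels are fair coins. Modify the flag experiment by making the disclosed labels fair for every $\xi$, leaving the pending labels unchanged. This alters the experiment with prior probability at most $0.01$. It also removes the first term of (14).

Choose

$$s=\min\{\lfloor d/q\rfloor,\lceil k^{1/(q+1)}\rceil\},\qquad\varepsilon=c\beta\min\{s^{-1/2},\sqrt{s^q/k}\}.$$

Then $\Gamma\le N/8$ for sealed audits. Considering the two possible values of $s$ gives

$$\mathcal E^{\rm sealed}\ge c'\beta\min\{\sqrt{D/k},k^{-1/(2q+2)}\}. \tag{18}$$

Since $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$, the bounds (15), (16) and (18) prove Theorem 1. ∎

The polynomials satisfying (17) also show that (5) is sharp. Their supremum has $L^2$ norm at most $C\varepsilon\sqrt s$. A greedy Hamming packing among them contains $\exp(cs^q)$ points at mutual distance at least $\varepsilon$.

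### C.4 Open audits: parts (b) and (c)

Under $d\ge(\log n)^3$, both (15) and (16) apply to open audits. They give $c\Psi$ when $k\ge L^{q+1}$, which proves (b). They also give $c\Psi$ when $n$ is bounded, since then $L\asymp1$. From now on, assume that $n$ is large and $k<L^{q+1}$.

For (c), take $s=\lceil(8k)^{1/q}\rceil$ and $\varepsilon=c\beta/\sqrt s$. Then $s=O(\log^2n)$, so $qs\le d$. In the modified experiment of C.3, the whole open ledger is independent of $\xi$.

Given the ledger and the seed, the sign estimate has at most $2^k$ possible values. By Hoeffding's inequality, each is within Hamming distance $N/16$ of at most a fraction $e^{-3N/8}\le e^{-3k}$ of the cube. The success probability is therefore at most $2^ke^{-3k}<1-\delta-0.02$. Thus $\mathcal E^{\rm open}\ge c\beta k^{-1/(2q)}$. Together with (15) and (16), this proves (c).

### C.5 Open audits: part (a)

A known low-dimensional block would let the auditor seek out extreme features. We therefore hide the signal in unknown coordinates.

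Let $q=1$ and $(\log\log n)^2\le k<L^2$. Set

$$N=\lceil\log^2n\rceil,\qquad s=\lceil\sqrt k/\log N\rceil,\qquad\varepsilon=c\beta k^{-1/4},\qquad u=\varepsilon/\sqrt s.$$

For large $n$, we have $sN\le d$, $\log N\le k$ and $\sqrt k\le s\log N\le4\sqrt k$.

Use $s$ groups of $N$ coordinates $x_{l,j}$. For uniform $J\in[N]^s$, put

$$f_J=u\sum_lx_{l,J_l},\qquad w=\min\Big\{1,\ \beta_1+2u\sum_l\max_j|x_{l,j}|\Big\}.$$

For small $c$, we have $\mathbb Ew\le\beta_1+2\varepsilon\sqrt{2s\log(2N)}\le2\beta_1$. Wherever $w<1$, we also have $|f_J|\le w/2$. The open ledger in the flag experiment is therefore independent of $J$.

Fix a group $l$, and condition on the entries of $J$ outside it. We show that any estimator $\hat J_l$ is correct with probability at most $1/2$.

**Few coordinates can be targeted.** Call $j$ *heavy* for a set of records if the sum of $x_{l,j}^2$ over that set exceeds $8k$. Put $H=\lceil2\log n\rceil$. Since $\mathbb P(\chi_k^2>8k)\le e^{-2k}$, the probability that some set of at most $k$ cohort records has $H$ heavy coordinates is at most

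$$n^kN^He^{-2kH}\le e^{k(\log n-H)}\le1/n. \tag{19}$$

Let $A_j$ be the event that $j$ is heavy for the queried set, or that $\hat J_l=j$.

Let $Q_j$ be the transcript law when $J_l=j$. Let $Q_0$ have the same ledger law, but generate responses with the $l$th term of $f_J$ deleted and $w$ unchanged. By (19),

$$\frac1N\sum_jQ_0(A_j)\le\frac HN+\frac1n\le N^{-1/3}.$$

**Targeting the true coordinate requires finding it first.** Define $\tilde Q_j$ as follows. Answer as under $Q_j$ while $j$ is not heavy for the queried set, counting the current query. Answer as under $Q_0$ afterwards.

The laws $Q_j$ and $\tilde Q_j$ agree on $A_j^c$. Hence

$$Q_j(\hat J_l=j)\le Q_j(A_j)=\tilde Q_j(A_j).$$

The queries answered as under $Q_j$ have $\sum x_{l,j}^2\le8k$. By (13) and the chain rule,

$$\operatorname{KL}(\tilde Q_j\|Q_0)\le16ku^2/\beta_1^2\le Cc^2\log N.$$

Apply data processing to the indicator of $A_j$, and use convexity of relative entropy to average over $j$. For small $c$ and large $n$,

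$$\frac1N\sum_j\tilde Q_j(A_j)\le\frac{Cc^2\log N+\log2}{\tfrac13\log N}\le\frac12.$$

**From identification to estimation.** Decode each $J_l$ as the index of the largest coefficient of $\hat f$ in group $l$. The expected fraction of wrong groups is at least $1/2$.

Each wrong group contributes at least $u^2/2$ to $\|\hat f-f_J\|^2$. Accuracy $\varepsilon/4$ would therefore give an expected fraction at most $1/8+\delta+0.01<1/2$. Hence $\mathcal E^{\rm open}\ge\varepsilon/4$. With (15) and (16), this proves (a) and completes the proof of Theorem 3. ∎

## D Proof for unknown feature laws

Appendix B uses the feature law in three places. We check each under the assumptions of Proposition 1. The norm $\|\cdot\|$ remains the Euclidean norm of the coefficients.

**Evaluating probabilities.** Replace $P_g(A)$ by $n^{-1}\sum_iP_g(A\mid X_i)$, which the open ledger determines. Write $\sigma(g)=\int_0^1\mathbf 1\{g>\sigma^{-1}(t)\}\,dt$, and do the same for $-g$. By (11), the replacement error is at most $2\tau_{M+1}$, uniformly over $g$ and $A\in\mathcal A_M$. On $\mathcal A_1$ it is at most $2\tau_2$. Enlarging the screening tolerance and the constants absorbs both errors.

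**Comparison (10).** Write $f-g=a+\langle y,x\rangle$. The upper bound gains a factor $1+B$. For the lower bound, we need $|f-g|\ge c\|f-g\|$ with probability at least $3/4$. If $|y|\le c'|a|$, this follows from Chebyshev's inequality. Otherwise, condition on $Z$ and use the bounded density of $\langle y,G\rangle$. The rest of the argument holds with $R(1+B)$ in place of $R$.

**Lemma 3.** We have $\mathbb E|g_0(X)|\le R(1+B)$, so the first case of its proof gives $\mathbb P(U\le C\beta)\ge c$. Write $g_j-g_0=a_j+\langle y_j,x\rangle$. The same probability bound holds conditionally on some value $Z=z$. By (6),

$$\mathbb E\max_j|a_j+\langle y_j,z\rangle+\langle y_j,G\rangle|^2\le C\beta^2.$$

Centering gives $\mathbb E\max_j\langle y_j,G\rangle^2\le C\beta^2$, and in particular $|y_j|\le C\beta$. For each $j$, Chebyshev's inequality gives $|\langle y_j,X\rangle|\le C'\beta$ with probability at least $1-c/2$. This event meets $\{U\le C\beta\}$, so $|a_j|\le(C+C')\beta$.

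Thus $\max_j|g_j-g_0|$ has standard Gaussian $L^2$ norm $O(\beta)$, which is what Theorem 2 requires. The remainder of Appendix B applies unchanged. ∎
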